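# REPETITION IDENTIFIES ACCURACY UNDER DIFFICULTY SHIFT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A language model can agree with itself and still be wrong, so repeated responses alone do not determine accuracy on prompts that labeled data never cover. We study this problem under *difficulty shift*, an analogue of label shift. Deployment may change how often the model is right, while prompts of equal accuracy spread their errors in the same way. We prove that if the correct answer has probability bounded above chance, some label-free score has mean exactly equal to deployment accuracy under every such shift. The error law is nonparametric and may vary smoothly with accuracy. The answer space may be infinite, and the most frequent answer may be wrong on every prompt. The chance threshold is exact. Without any lower bound on accuracy, the ambiguity is finite-dimensional for nonbinary tasks, and it vanishes for generic error laws. Finally, we construct confidence intervals of parametric length from finite source and deployment samples. They use no deployment labels and fewer than 2.21 responses per prompt on average.

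## 1 INTRODUCTION

Ask a language model many times for the capital of Australia. Suppose it answers "Sydney" with probability 0.6, "Canberra" with probability 0.3, and other cities otherwise. An evaluator without an answer key can learn these numbers but cannot tell which one belongs to the truth.

Anonymous (2026) turns this observation into an exact limit. Even with complete knowledge of a labeled source population, the worst-case ambiguity in deployment accuracy equals the mass of prompts outside the source support. That paper narrows the ambiguity by assuming promptwise bounds on agreement bias, an approximating class for that bias, or correctness of the most frequent answer. Each assumption specifies in advance how agreement relates to truth on deployment prompts.

We transfer a different object. Source labels show how the wrong answers are distributed at each level of accuracy. Errors may concentrate on one misconception or scatter over many guesses. We assume that this conditional law persists after deployment, and we let the distribution of accuracy change. The two populations need not share any prompt. The probability that a confident answer is correct can differ greatly between them.

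Recovering accuracy is then a mixture problem with a continuous latent variable and nonparametric components. Such problems are often unidentified or ill-posed, and work on label shift assumes the required invertibility. Repeated generation has extra structure, because the latent variable is itself one of the answer probabilities. We use this structure to prove invertibility and stability. Our contributions are as follows.

1. **Accuracy above chance is identified (Section 3).** Every regular error law admits an exactly unbiased label-free score. Its norm is bounded uniformly over a nonparametric class, whatever the size of the answer space. Identification can fail at any margin below chance.
2. **Without a lower bound on accuracy, finitely many unknowns remain (Section 4).** For generic error laws none remains. For multiple-choice errors with a positive density, the only possible unknown is the fraction of prompts below chance.
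3. **Four responses can suffice (Section 5).** When the error law does not vary with accuracy, four responses identify accuracy unless one explicit quantity vanishes. Three never do.
4. **Unlabeled repetition attains the rate of labeled evaluation (Section 6).** A convex program gives intervals of length $O(n_P^{-1/2}+n_Q^{-1/2})$ from $n_P$ source and $n_Q$ deployment prompts. It needs no prior knowledge of the error law.

## 2 PROBLEM SETTING AND OBSERVABLE INFORMATION

We use the exact semantic matching model of Anonymous (2026). Source and deployment prompts have laws $P$ and $Q$. Given a prompt, responses are independent and fall into semantic classes, one of which is correct. Let
$$\nabla=\Big\{x_1\ge x_2\ge\dots\ge0:\ \sum_i x_i\le1\Big\}.$$
This space is compact in the product topology. Missing mass represents answers that are never repeated.

**Definition 1** (Accuracy, error shape, and profile). The *accuracy* $a$ of a prompt is the probability of its correct class, and $b=1-a$. Its *error shape* $q\in\nabla$ lists the class probabilities conditional on a wrong response. Its *profile* $p(a,q)\in\nabla$ is the decreasing rearrangement of $(a,bq_1,bq_2,\dots)$. We call the numbers $bq_j$ the *wrong atoms*.

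The shape is irrelevant when $a=1$. Write $\nu$ for the deployment law of $a$. Our target is $\theta_Q=\int a\,d\nu$.

On a deployment prompt we observe only the *agreement pattern*, which records the responses that share a class. Put $S_k(p)=\sum_i p_i^k$ for $k\ge2$, so that $S_2$ is self agreement. For an integer partition $\lambda$ with parts at least two, put $S_\lambda=\prod_j S_{\lambda_j}$, with $S_\emptyset=1$. Let $\mathcal P$ be the span of these functions.

The expectations of statistics of a $K$-response pattern are exactly the combinations of $S_\lambda$ with $|\lambda|\le K$. The algebra $\mathcal P$ is dense in $C(\nabla)$. Hence the laws of all agreement patterns carry the same information as the law of the profile (Kingman, 1978).

**Assumption 2** (Difficulty shift). The conditional law $\Lambda_a$ of $q$ given $a$ is the same under $P$ and $Q$.

The labeled source law determines this kernel at the accuracies that occur in the source. Sections 3 through 5 treat the kernel as known, and Section 6 removes that oracle.

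Let $\mathcal F_R$ contain the functions $f\in C^3[0,1]$ such that $f\ge1/R$, the derivatives of orders zero through three are bounded by $R$, and $f'''$ is $R$-Lipschitz. For $m\ge3$, put
$$t_m(q)=1-q_1-\dots-q_{m-2}.$$
This quantity is positive exactly when at least $m-1$ different wrong answers are possible.

**Definition 3** (Regular kernels and chance level). The class $\mathfrak K(R,m,\kappa)$ contains the kernels of the form
$$\Lambda_a(dq)=r(a,q)\,\Lambda(dq),\qquad r(\cdot,q)\in\mathcal F_R,\qquad \int t_m\,d\Lambda\ge\kappa,$$
where $\Lambda$ is any probability law on $\nabla$. A kernel is *regular* if it lies in such a class with $m\ge3$ and $\kappa>0$. Its number of answers is $M=\sup\{m:\int t_m\,d\Lambda>0\}$. Its *chance level* is $1/M$, with $1/\infty=0$.

The base law $\Lambda$ may be discrete, singular, or supported on infinite shapes. We say that errors are *independent* when $r\equiv1$.

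Let $\mathcal G=\{g\in C^3[0,1]:g(0)=g'(0)=0\}$ and $S_g(p)=\sum_i g(p_i)$. A *score* is a function
$$\psi=S_g+\sum_\lambda 2^{-|\lambda|}\xi_\lambda S_\lambda,\qquad g\in\mathcal G,\quad \xi\in\ell^2. \tag{1}$$
We identify it with its coefficients and set $\|\psi\|=\|g\|_{C^3}+\|\xi\|_2$. Scores are continuous on $\nabla$ and use no label. The mean of a score at accuracy $a$ is
$$T\psi(a)=\int\psi(p(a,q))\,\Lambda_a(dq).$$
Under Assumption 2, $\mathbb E_Q\psi=\int T\psi\,d\nu$. We therefore seek a score with $T\psi(a)=a$.

## 3 EXACT IDENTIFICATION ABOVE CHANCE

We begin with deployments on which accuracy exceeds chance. The first step locates a part of the profile that cannot contain the truth.

**Lemma 4** (Tail identity). *If $a>1/m$ and $p=p(a,q)$, then*
$$1-p_1-\dots-p_{m-1}=(1-a)\,t_m(q).$$

Indeed, $p_m\le1/m<a$, so the correct class is among the first $m-1$. With independent errors, dividing this tail by $\int t_m\,d\Lambda$ already gives an unbiased measure of error. With dependent errors, the mean tail need not even be monotone in $a$, and many atoms remain candidates for the truth. Our main result shows that an unbiased score still exists.

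**Theorem 5** (Unbiased score above chance). *Fix $R\ge1$, $m\ge3$, $\kappa>0$, and $\gamma\in(1/m,1)$. There is a finite constant $C=C(R,m,\kappa,\gamma)$ with the following property. For every kernel in $\mathfrak K(R,m,\kappa)$ and every $f\in C^3[0,1]$, some score satisfies*
$$T\psi=f\ \text{ on }[\gamma,1],\qquad \|\psi\|\le C\|f\|_{C^3}.$$
*In particular, for every regular kernel and every $\gamma>1/M$, one score satisfies $\mathbb E_Q\psi=\theta_Q$ under all difficulty shifts supported on $[\gamma,1]$. Among these shifts, unlabeled agreement patterns determine the entire law $\nu$.*

For open-ended tasks with $M=\infty$, any positive $\gamma$ is allowed. The theorem does not decide which answer is correct on an individual prompt.

The proof has three steps. First, three derivatives in $a$ multiply the contribution of a wrong atom by $q_j^3$, while the correct atom keeps weight one. Thus $g\mapsto TS_g$ is invertible up to a compact remainder. Second, we exclude any obstruction by examining the lowest accuracy in its support, together with the shape of largest tail. Lemma 4 forces a suitable nearby profile to have only one explanation. A separate argument handles an isolated lowest accuracy. Third, compactness makes the bound uniform. Appendices A.1 and A.2 give the details.

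The score also tolerates small violations of the assumptions. Suppose the deployment kernel differs from $\Lambda_a$ by average total variation $\eta$. Splitting the expectation at $\gamma$ gives
$$|\mathbb E_Q\psi-\theta_Q|\le2\|\psi\|_\infty\,\eta+(1+\|\psi\|_\infty)\,Q(a<\gamma).$$

**Proposition 6** (Exact chance threshold). *For $3\le M<\infty$ and $\gamma<1/M$, some regular kernel with $M$ answers admits two laws on $[\gamma,1]$ that have different means and identical laws of agreement patterns.*

Some restriction on dependence is also necessary. If the support of $\Lambda_a$ could move freely, either of two atoms above $\gamma$ in one fixed profile could be declared correct.

## 4 REMAINING AMBIGUITY WITHOUT A LOWER BOUND ON ACCURACY

Section 3 excluded prompts below chance. We now allow every $a\in[0,1]$, including prompts on which the model is never right. Define
$$\mathcal N=\Big\{\text{finite signed measures }\sigma\text{ on }[0,1]:\ \int TF\,d\sigma=0\ \text{ for all }F\in\mathcal P\Big\}.$$
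Two accuracy laws are observation-equivalent exactly when their difference lies in $\mathcal N$. For binary answers this space is infinite-dimensional, since $a$ and $1-a$ give the same profile. A third answer changes the situation.

**Theorem 7** (Finite ambiguity and generic identification). *For every regular kernel, $\mathcal N$ is finite-dimensional, and the map*
$$\mathcal G\oplus\mathbb R^2\to C^3[0,1],\qquad(g,\xi_0,\xi_1)\mapsto T\big(S_g+\xi_0+\xi_1S_2^2\big) \tag{2}$$
*is Fredholm of index zero. Call the kernel nondegenerate if this map is invertible, and let $q^\circ=(\frac12,\frac14,\frac14)$. For every regular kernel, the mixture $(1-t)\Lambda_a+t\delta_{q^\circ}$ is nondegenerate for all but finitely many $t\in[0,1]$.*

Invertibility is an open condition, so nondegeneracy is generic once four answers are allowed. A nondegenerate kernel has $\mathcal N=\{0\}$. It admits exactly one score of the form in Eq. (2) that is unbiased on all of $[0,1]$. This score combines an additive function of the answer probabilities, a constant, and a multiple of squared self agreement.

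For two broad families we can also describe the exceptional cases.

**Theorem 8** (At most one unknown). *Consider a regular kernel.*

*(a) Suppose $M<\infty$ and $\Lambda$ is equivalent to Lebesgue measure on ranked probability vectors with $M-1$ entries. Up to sign, every nonzero $\sigma\in\mathcal N$ has a density that is negative almost everywhere on $(0,1/M)$ and positive almost everywhere on $(1/M,1)$. Hence $\dim\mathcal N\le1$, and agreement patterns together with $Q(a<1/M)$ determine $\nu$.*

*(b) Suppose errors are independent. Then $\dim\mathcal N\le1$. If also $M=\infty$, observation-equivalent laws satisfy*
$$\Big|\int a\,d\nu-\int a\,d\nu'\Big|\le|\nu(\{0\})-\nu'(\{0\})|,$$
*and the coefficient one cannot be reduced.*

The unknown in part (a) can occur. Draw the answer probabilities uniformly from the simplex. In one world choose the truth uniformly, and in another choose it according to those probabilities. Both worlds have independent, uniformly distributed error shapes. Their accuracies are $1/M$ and $2/(M+1)$.

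The proof of part (a) colors each accuracy by the sign of $\sigma$. Cancellation forbids $M$ accuracies of one sign that sum to one, and this forces a single sign change at chance. Part (b) uses the probability that all responses differ. Appendices A.3 and A.4 contain the proofs.

## 5 IDENTIFICATION FROM A FIXED NUMBER OF RESPONSES

The preceding scores use patterns of unbounded size. Independent errors permit a fixed size. Suppose $M\ge4$. Let $u_j$ be the probability, averaged over $\Lambda$, that $j$ wrong responses are all different. Define
$$\beta_1=1,\qquad \beta_j=\frac{\beta_{j-1}}{1-u_j/(ju_{j-1})}\quad(j=2,3,4),$$
$$\Delta=6\beta_2-4\beta_3+\Big(1+\int S_4\,d\Lambda\Big)\beta_4-4.$$

**Proposition 9** (Four responses). *Let errors be independent with $M\ge4$, and let $\nu$ range over all laws on an interval of positive length. Three responses per prompt never identify $\theta_Q$ over this class. Four responses do so if and only if $\Delta\ne0$. In that case a statistic of the four-response pattern is unbiased at every $a\in[0,1]$. For $\Lambda=\delta_{q^\circ}$, we have $\Delta=-1/132$.*

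The quantity $\Delta$ depends only on the law of four wrong source responses. It can therefore be estimated before deployment.

## 6 FINITE SAMPLE ACCURACY INTERVALS

Sections 3 through 5 use the population kernel. We now sample both populations and never estimate that kernel directly. Let $H^3$ be the Sobolev space of order three on $[0,1]$.

**Assumption 10** (Sampling and smooth reweighting). We observe $n_P$ labeled source prompts and $n_Q$ unlabeled deployment prompts, all independent. The law $\nu$ has a density $w$ with respect to the source law of accuracy. This density lies in a declared convex set $\mathcal W\subset H^3$ whose members have norm at most $B$.

This requires overlap of accuracy levels only. For each prompt, draw $J\ge0$ with probabilities $\pi_j=(1-2^{-3/2})2^{-3j/2}$ and request $2^J$ responses. The mean number of responses is $(1-2^{-3/2})/(1-2^{-1/2})<2.21$.

Let $\mathcal H$ be the Hilbert space of coefficients $h=(g,\xi)$ in Eq. (1), now with $g\in H^3$ and $g(0)=g'(0)=0$. Write $\psi_h$ for the resulting function. Define features $\Phi(p)\in\mathcal H$ and $\varphi(a)\in H^3$ by
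$$\langle h,\Phi(p)\rangle=\psi_h(p),\qquad \langle v,\varphi(a)\rangle=v(a),$$
and put
$$\Gamma=\mathbb E_P[\Phi(p)\otimes\varphi(a)],\qquad z=\mathbb E_P[a\varphi(a)],\qquad \mu=\mathbb E_Q\Phi(p).$$
Lemma 14 gives unbiased estimates $\widehat\Gamma,\widehat z,\widehat\mu$. Each has mean squared error at most $C_0^2$ divided by its number of prompts, where $C_0$ is a numerical constant. For $\delta\in(0,1)$, define
$$\varepsilon=C_0\sqrt{3/\delta}\,\big(Bn_P^{-1/2}+n_Q^{-1/2}\big),\qquad \mathcal V=\{v\in\mathcal W:\|\widehat\Gamma v-\widehat\mu\|\le\varepsilon\},$$
$$\mathcal I=\Big[\inf_{v\in\mathcal V}\langle\widehat z,v\rangle-\varepsilon,\ \sup_{v\in\mathcal V}\langle\widehat z,v\rangle+\varepsilon\Big].$$

**Theorem 11** (Parametric interval without deployment labels). *Under Assumptions 2 and 10, with probability at least $1-\delta$ we have $\theta_Q\in\mathcal I$. Suppose also that the kernel lies in $\mathfrak K(R,m,\kappa)$ and that all members of $\mathcal W$ vanish on $[0,\gamma]$, where $\gamma>1/m$. On the same event,*
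$$\operatorname{length}(\mathcal I)\le C(R,m,\kappa,\gamma)\,\delta^{-1/2}\big(Bn_P^{-1/2}+n_Q^{-1/2}\big).$$
*For a nondegenerate kernel the vanishing condition can be dropped, with a constant that depends on the kernel.*

This is the order that deployment labels would give. The interval has no structural term that persists as the samples grow. The procedure does not compute the score of Theorem 5, whose existence alone bounds the length. An empty set $\mathcal V$ rejects Assumptions 2 and 10 jointly at level $\delta$.

## 7 RELATED WORK

**Accuracy from repeated responses.** Self-consistency and semantic entropy use repeated generations as reliability signals (Wang et al., 2023; Kuhn et al., 2023). The closest work is Anonymous (2026), whose question and observation model we adopt. Its impossibility result allows arbitrary changes of truth, which Assumption 2 restricts. Its modal-truth bounds need no invariance, so the two sets of assumptions are not nested. Chen et al. (2026) obtain partial identification from repeated binary reports. Liu (2026) studies vote accuracy through moments of repeated calls.

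**Label shift.** Saerens et al. (2002) and Lipton et al. (2018) estimate changed class proportions from invariant class-conditional laws. The latter assume an invertible confusion matrix. Our reweighting program follows the kernel mean matching of Zhang et al. (2013). For continuous labels, Kim et al. (2024) regularize an ill-posed integral equation. Parametric rates for functionals of such problems require a range condition (Severini & Tripathi, 2012). Theorem 5 proves this condition for repeated generation.

**Evaluation without an answer key.** Dawid & Skene (1979) use several conditionally independent annotators. Rozza et al. (2026) treat language model ensembles with one reliability per model and uniform errors. We observe a single model whose accuracy varies across prompts and whose errors may share misconceptions.

**Partitions and operators.** Gnedin & Pitman (2005) study partition laws preserved by deleting a part. Our geometric and uniform-simplex counterexamples use this kind of deletion invariance. Contraction in a strong norm up to a compact term is a classical device for transfer operators (Ionescu Tulcea & Marinescu, 1950). The randomized estimator in Lemma 14 is that of Blanchet & Glynn (2015).

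## 8 CONCLUSION

Under difficulty shift, repeated responses determine deployment accuracy for every regular error law above chance. For generic error laws they do so with no lower bound on accuracy. Neither conclusion needs shared prompts or a correct majority, and both support estimation at the parametric rate.

Two limitations remain. Unlabeled data can refute difficulty shift but cannot confirm it, and we have not measured how well it describes real deployments. Also, the constant in Theorem 5 comes from compactness and may be large. An explicit bound would show how many unlabeled responses replace one label.

## AI USE STATEMENT

The results and text were produced by an AI model. The proofs have not been formally verified.

## REPRODUCIBILITY STATEMENT

All claims are analytic, and Appendix A contains the proofs. No experiments were run.

## A COMPLETE PROOFS

Write $C^3=C^3[0,1]$, normed by the largest supremum of the derivatives of orders zero through three. Primes on $r$ denote derivatives in $a$.

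The function $a\mapsto S_\lambda(p(a,q))$ has $C^3$ norm at most $(1+2|\lambda|)^3$. There are at most $2^k$ partitions of $k$. Hence $T$ maps the $\ell^2$ part of a score boundedly into $C^3$. The next lemma treats the additive part.

### A.1 The additive operator

**Lemma 12** (Inversion up to a compact remainder). *For a kernel in $\mathfrak K(R,m,\kappa)$, the map $L:\mathcal G\to C^3$ given by $Lg=TS_g$ is Fredholm of index $-2$. Moreover, there are a constant $C_1$ and a compact set $\mathcal C\subset C^3$, depending only on $R$ and $\kappa$, such that every $f$ with $\|f\|_{C^3}\le1$ can be written as*
$$f=Lg+e,\qquad \|g\|_{C^3}\le C_1,\quad e\in\mathcal C.$$

*Proof.* Put $G_k(a,q)=\sum_jq_j^kg^{(k)}(bq_j)$ for $0\le k\le3$. Then $|G_k|\le\|g\|_{C^3}$, where the case $k=0$ uses $g(0)=0$. Also $\partial_aG_k=-G_{k+1}$ for $k\le2$. Since $Lg=g+\int G_0\,r\,d\Lambda$, the Leibniz rule gives
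$$(Lg)'''=(I-A)g'''+Ug,$$
where
$$Ay(a)=\int\sum_jq_j^3\,y(bq_j)\,r(a,q)\,d\Lambda,\qquad Ug=\int(3G_2r'-3G_1r''+G_0r''')\,d\Lambda.$$

We have $1-S_3(q)\ge1-q_1\ge t_m(q)$. Thus $A$ has norm at most $1-\kappa/R$ on $C[0,1]$, and $\|(I-A)^{-1}\|\le R/\kappa$. The supremum and the Lipschitz constant of $Ug$ are at most $14R\|g\|_{C^3}$. Hence $U:\mathcal G\to C[0,1]$ is compact by the Arzelà–Ascoli theorem.

Identify $\mathcal G$ with $\mathbb R\oplus C[0,1]$ through $(g''(0),g''')$. Identify $C^3$ with $\mathbb R^3\oplus C[0,1]$ in the same way. Then $L$ is a compact perturbation of $(x,y)\mapsto(0,(I-A)y)$, whose index is $1-3=-2$.

Given $f$, choose $g\in\mathcal G$ with $g''(0)=0$ and $g'''=(I-A)^{-1}f'''$. Then $\|g\|_{C^3}\le R/\kappa$. The remainder $e=f-Lg$ is uniformly bounded in $C^3$, and $e'''=-Ug$ is uniformly Lipschitz. These bounds define the compact set $\mathcal C$. □

### A.2 Identification above chance

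A continuous functional $\sigma$ on $C^3$ defines a distribution on $\mathbb R$ with support in $[0,1]$. It annihilates every $C^3$ function that vanishes on a relative neighborhood of this support. If the support is one point, $\sigma$ is a combination of derivatives of order at most three at that point.

**Lemma 13** (No obstruction above chance). *Let the kernel lie in $\mathfrak K(R,m,\kappa)$. If $\sigma\in(C^3)^*$ has support in $(1/m,1]$ and annihilates $T\mathcal P$, then $\sigma=0$.*

*Proof.* We first enlarge the set of test functions. Polynomials are dense in $\mathcal G$. If $g_k\to g$ in $\mathcal G$, the bounds in Lemma 12 show that $S_{g_k}(p(\cdot,q))\to S_g(p(\cdot,q))$ in $C^3$, uniformly in $q$. The function $x\mapsto(x_+)^4$ is also a $C^3$ limit of polynomials on each compact interval. Therefore
$$\sigma\big(T[(F_+)^4S_g]\big)=0\qquad\text{for all }F\in\mathcal P,\ g\in\mathcal G. \tag{3}$$
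Suppose $\sigma\ne0$, and let $a_0>1/m$ be the smallest point of its support.

*Case 1: $a_0=1$.* If $g$ is supported in $(1/2,1]$, then $TS_g=g$ near one. Eq. (3) with $F=1$ gives $\sigma(g)=0$ for every such $g$. Thus $\sigma=0$, a contradiction.

*Case 2: $a_0<1$ is not isolated in the support.* Let $Z$ be the support of $\Lambda$. Choose $q^*\in Z$ maximizing the continuous function $t_m$. Then $t_m(q^*)>0$.

Only finitely many numbers $(1-a_0)q_j^*$ exceed $a_0$. Choose a support point $a_1\in(a_0,1)$ so close to $a_0$ that $(1-a_1)q_j^*>a_1$ for all these indices. Every other index satisfies
$$(1-a_1)q_j^*\le a_0\,\frac{1-a_1}{1-a_0}<a_0.$$
Hence there is $a_-\in(1/m,a_0)$ such that $(a_1,q^*)$ has no wrong atom in $[a_-,a_1]$.

We claim that $(a_1,q^*)$ is the only point of $[a_-,1]\times Z$ with profile $p^*=p(a_1,q^*)$. For any such point $(a,q)$, Lemma 4 gives
$$(1-a)\,t_m(q)=(1-a_1)\,t_m(q^*).$$
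Maximality of $q^*$ yields $a\le a_1$. Since $a$ is an atom of $p^*$ in $[a_-,a_1]$, it equals $a_1$. Deleting this atom and rescaling gives $q=q^*$.

Choose a closed interval $I_1\subset(a_-,1)$ that has $a_1$ in its interior and contains no wrong atom of $(a_1,q^*)$. The points of $[a_-,1]\times Z$ with a wrong atom in $I_1$ form a compact set, because only the first $m$ wrong atoms can exceed $1/m$. Their profiles form a compact set that omits $p^*$, by the claim. Choose $F\in\mathcal P$ that is negative on this set and positive at $p^*$, and put $\chi=(F_+)^4$.

For every $g\in\mathcal G$ supported in $I_1$, we now have
$$T[\chi S_g]=g\cdot T\chi\qquad\text{on }[a_-,1].$$
Eq. (3) gives $\sigma(g\cdot T\chi)=0$. The function $T\chi$ lies in $C^3$. It is positive at $a_1$, since $q^*\in Z$ and $r\ge1/R$. Thus every $C^3$ function supported close enough to $a_1$ has the form $g\cdot T\chi$. This contradicts the choice of $a_1$ in the support.

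*Case 3: $a_0<1$ is isolated in the support.* A smooth cutoff gives, for some small $\eta>0$ and some $\ell\le3$,
$$\sigma(f)=\sum_{j=0}^{\ell}c_jf^{(j)}(a_0)+\sigma_1(f),\qquad c_\ell\ne0,\qquad|\sigma_1(f)|\le C\|f\|_{C^3[a_0+\eta,1]}.$$

Let $D_j\in\mathcal P$ be the probability that $j$ responses are all different. Among such responses at most one is correct, so
$$D_j(p(a,q))=b^jD_j(q)+jab^{j-1}D_{j-1}(q). \tag{4}$$
We have $D_{m-1}(q)>0$ with positive $\Lambda$-probability. For these $q$, put $v=D_m(q)/D_{m-1}(q)\in[0,1]$. Then
$$D_m(p(a,q))=D_{m-1}(q)\,d_v(a),\qquad d_v(a)=b^{m-1}(ma+bv).$$
For the remaining $q$, the left side is zero. On $(1/m,1)$,
$$(\log d_v)'(a)=-\frac{m-1}{b}+\frac{m-v}{ma+bv}\le\frac{1-ma}{ab}<0.$$

Let $f_k=T[D_m^k]/T[D_m^k](a_0)$, which belongs to $T\mathcal P$. For a probability measure $\Lambda^{(k)}$ proportional to $D_m(p(a_0,q))^k\,\Lambda_{a_0}(dq)$,
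$$f_k(a)=\int\Big(\frac{d_v(a)}{d_v(a_0)}\Big)^k\frac{r(a,q)}{r(a_0,q)}\,\Lambda^{(k)}(dq).$$
On $[a_0+\eta,1]$, the first ratio is at most some $\rho<1$, uniformly in $v$. Hence $\sigma_1(f_k)=O(k^3\rho^k)$. At $a_0$, for $j\le3$,
$$f_k^{(j)}(a_0)=k^j\int\big[(\log d_v)'(a_0)\big]^j\,d\Lambda^{(k)}+O(k^{j-1}).$$
The logarithmic derivatives lie in a fixed compact subset of $(-\infty,0)$. Thus the term $j=\ell$ dominates, and $\sigma(f_k)\ne0$ for large $k$. This is again a contradiction. □

*Proof of Theorem 5.* Let $Y$ be the quotient of $C^3$ by the functions vanishing on $[\gamma,1]$. Its dual consists of the functionals that annihilate those functions. We show that
$$\|\sigma\|\le C\sup_{\|\psi\|\le1}|\sigma(T\psi)|\qquad\text{for all }\sigma\in Y^*, \tag{5}$$
uniformly over $\mathfrak K(R,m,\kappa)$. This suffices by the following fact (Rudin, 1991, Theorem 4.13). If a bounded operator between Banach spaces satisfies $\|\sigma\|\le C\|T^*\sigma\|$ for all $\sigma$, then the image of the open ball of radius $C$ contains the open unit ball.

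Suppose Eq. (5) fails. Then there are kernels with operators $T_k$ and functionals $\sigma_k\in Y^*$ of norm one for which the supremum tends to zero. Lemma 12 gives
$$1\le o(1)+\sup_{e\in\mathcal C}|\sigma_k(e)|.$$
Pass to a subsequence with a weak-* limit $\sigma\in Y^*$. Convergence is uniform on the compact set $\mathcal C$, so $\sigma\ne0$.

The set $\mathcal F_R$ is compact and convex in $C^3$. For each kernel, take the law of $(q,r_k(\cdot,q))$ under its base measure. Along a further subsequence, these laws converge weakly on $\nabla\times\mathcal F_R$. Let $\Lambda$ be the first marginal of the limit. Let $r(\cdot,q)\in\mathcal F_R$ be the conditional mean of the second coordinate. The conditions $\int r(a,q)\,d\Lambda=1$ and $\int t_m\,d\Lambda\ge\kappa$ pass to the limit. We obtain a kernel in $\mathfrak K(R,m,\kappa)$, with operator $T$.

For $F\in\mathcal P$, the map $(q,f)\mapsto F(p(\cdot,q))f(\cdot)$ is continuous from this compact space into $C^3$. Hence $T_kF\to TF$ in $C^3$, and
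$$\sigma(TF)=\lim_k\sigma_k(T_kF)=0.$$
The support of $\sigma$ lies in $[\gamma,1]$. This contradicts Lemma 13 and proves Eq. (5).

For a regular kernel and $\gamma>1/M$, choose a finite $m$ with $3\le m\le M$ and $\gamma>1/m$. Taking $f(a)=a$ gives the unbiased score. Letting $f$ range over $C^3$ identifies $\nu$. □

*Proof of Proposition 6.* Let the profile be proportional to $(1,t,\dots,t^{M-1})$ with $0<t<1$. Deleting its first atom or its last atom leaves the same error shape. Let every $\Lambda_a$ be the point mass at this shape. The two accuracies are different, and both tend to $1/M$ as $t\uparrow1$. □

### A.3 Independent errors

With independent errors, Eq. (4) and the definition of $S_j$ give
$$TD_j=u_jb^j+ju_{j-1}(b^{j-1}-b^j),\qquad TS_j=a^j+b^j\int S_j\,d\Lambda.$$
If $u_{j-1}>0$, a linear functional $\sigma$ annihilates $TD_j$ exactly when
$$\sigma(b^{j-1})=\Big(1-\frac{u_j}{ju_{j-1}}\Big)\sigma(b^j). \tag{6}$$
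For $j\ge2$, the factor lies in $[1/2,1]$.

*Proof of Proposition 9.* Three-response expectations are spanned by $1,D_2,D_3$. Since
$$D_4=1-6S_2+8S_3+3S_2^2-6S_4,$$
four-response expectations are spanned by $1,D_2,D_3,D_4,S_4$.

Let $\sigma$ be a linear functional on polynomials of degree at most four. By Eq. (6), it annihilates $1,TD_2,TD_3,TD_4$ exactly when $\sigma(1)=0$ and $\sigma(b^j)=\beta_j\sigma(b)$ for $1\le j\le4$. In that case, expanding $(1-b)^4$ gives $\sigma(TS_4)=\Delta\,\sigma(b)$.

If $\Delta\ne0$, only the zero functional annihilates all five images. They therefore span all polynomials of degree at most four, including $a$.

For the negative claims, take the functional above with $\sigma(b)=1$. Represent it by a signed measure on five points of the allowed interval. Its normalized positive and negative parts have different means and equal three-response laws. If $\Delta=0$, their four-response laws also agree.

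For $q^\circ$, we have $(u_1,u_2,u_3,u_4)=(1,\frac58,\frac3{16},0)$ and $S_4(q^\circ)=\frac9{128}$. Thus $\beta_2=\frac{16}{11}$ and $\beta_3=\beta_4=\frac{160}{99}$. It follows that $\Delta=\frac{52}{11}-\frac{625}{132}=-\frac1{132}$. □

*Proof of Theorem 8(b).* Regularity gives $\int S_j\,d\Lambda<1$. Hence $TS_j$ has degree exactly $j$ for each $j\ge2$. These polynomials, together with $1$ and $a$, span all polynomials. Thus $\sigma\in\mathcal N$ is determined by $\sigma(a)$, and $\dim\mathcal N\le1$.

If $M=\infty$, Eq. (6) holds for every $j\ge2$. Therefore $|\sigma(a)|=|\sigma(b)|\le|\sigma(b^j)|$, and the right side tends to $|\sigma(\{0\})|$.

For sharpness, take the fixed shape $q_j=(1-t)t^{j-1}$. The accuracies $0$ and $1-t$ give the same profile. Let $t\downarrow0$. □

### A.4 Generic identification and the sign pattern

*Proof of Theorem 7.* By polynomial approximation, every $\sigma\in\mathcal N$ annihilates $L\mathcal G$. This range has finite codimension in $C^3$ by Lemma 12, so $\mathcal N$ is finite-dimensional. Adding two dimensions to the domain of $L$ raises its index to zero.

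Let $T_t$ be the map in Eq. (2) for the mixture. It is affine in $t$. The mixture is regular for every $t\in[0,1]$, with base law $(1-t)\Lambda+t\delta_{q^\circ}$. Hence each $T_t$ is Fredholm of index zero, and this remains true on a connected complex neighborhood of $[0,1]$.

By the proof of Proposition 9, the range of $T_1$ contains all polynomials of degree at most four. It also contains $TS_j$, of degree $j$, for every larger $j$. The range is closed and dense, so $T_1$ is onto. Index zero makes it invertible.

A holomorphic family of Fredholm operators on a connected open set that is invertible at one point is invertible outside a set with no accumulation point there (Gohberg et al., 1990, Section XI.8). Only finitely many exceptions can therefore lie in $[0,1]$. □

*Proof of Theorem 8(a).* Let $\sigma\in\mathcal N$. Then $\sigma(da)\Lambda_a(dq)$ induces the zero measure on profiles.

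*Reduction to signs.* Almost surely, the profile has one positive atom exactly when $a=1$, and $M-1$ positive atoms exactly when $a=0$. Hence $\sigma$ has no mass at these endpoints. Let $N\subset(0,1)$ be a Lebesgue-null Borel set. Wrong atoms avoid $N$ almost surely. The event that some atom lies in $N$ thus has conditional probability $\mathbf 1_N(a)$, so $\sigma(N)=0$. Therefore $\sigma$ has a density $s$.

After a uniform relabeling of the classes, the induced signed measure on the simplex has density $\sum_is(x_i)\rho_i(x)$, where each $\rho_i$ is positive almost everywhere. This density vanishes. Consequently:

$(*)$ For almost every $x$ in the simplex, the values $s(x_1),\dots,s(x_M)$ are all zero or include both signs.

*A propagation rule.* Put $k=M-1\ge2$. Shift accuracies by $-1/M$, so that they lie in $I=(-1/M,k/M)$ and the coordinates of a profile sum to zero. Let $E_+,E_-,E_0\subset I$ be the Lebesgue density points of the sets where $s$ is positive, negative, and zero. These classes are disjoint and cover almost all of $I$. We claim:

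$(**)$ Let $y_1,\dots,y_k\in E_+\cup E_0$, and suppose $y=-\sum_i y_i\in I$. If some $y_i\in E_+$, then $y$ is interior to $E_-$. Otherwise $y$ is interior to $E_0$. The same holds with the signs exchanged.

To see this, convolve the indicators of the classes containing $y_1,\dots,y_k$. The convolution is continuous because $k\ge2$. It is positive at $-y$ because the $y_i$ are density points. Thus each point near $y$ completes a positive-measure set of $k$-tuples from these classes. Fubini's theorem and $(*)$ give the stated sign almost everywhere near $y$. This proves $(**)$.

*Behavior near zero.* Taking all $y_i=0$ shows that $0\notin E_+$. Put $\tau=1/(k^2M)$. Let $y\in E_+$ and $y'\in E_+\cup E_0$, with $|y|,|y'|<\tau$. Apply $(**)$ to the tuple $(y,y',\dots,y')$ and to $k-1$ copies of $(y',\dots,y')$. Apply it once more to the $k$ resulting points. This gives
$$y+(k^2-1)y'\in\operatorname{int}E_+. \tag{7}$$

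After replacing $s$ by $-s$ if necessary, $E_+\cup E_0$ contains arbitrarily small positive points. By Eq. (7), intervals in $E_+\cap(-\tau,\tau)$ can be moved to the right in arbitrarily small steps. Hence $\operatorname{int}E_+\cap(-\tau,\tau)=(\alpha,\tau)$ for some $\alpha\in[0,\tau]$.

If $\alpha>0$, neither $E_+$ nor $E_-$ has points near zero. Indeed, $y\in E_+$ gives $k^2y\in\operatorname{int}E_+$, and $y\in E_-$ gives $-ky\in\operatorname{int}E_+$. In this case a neighborhood of zero lies in $E_0$. If $\alpha=0$, then $(0,\tau)\subset E_+$, and $(**)$ gives $(-\tau,0)\subset E_-$.

*Extension to the whole interval.* The map $y\mapsto-y/k$ contracts $I$ into itself. By $(**)$, the class of $y$ is opposite to the class of $-y/k$, with $E_0$ opposite to itself. Induction on the number of contractions gives $s=0$ when $\alpha>0$. When $\alpha=0$, it gives the stated sign pattern.

A nonzero element of $\mathcal N$ therefore has nonzero mass below $1/M$. The linear map $\sigma\mapsto\sigma([0,1/M))$ is injective on $\mathcal N$, which proves the remaining claims. □

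### A.5 Sampling

Represent a response law by its vector $x$ of class probabilities, with total mass at most one. On source prompts, one marked coordinate is $a$. Call a Hilbert-valued map $G$ on these vectors *tame* if, for some constant $c$,
$$\|G(x)\|\le c,\qquad\|G(x)-G(y)\|\le c\|x-y\|_2,$$
$$\Big\|G(x)+G(y)-2G\Big(\frac{x+y}2\Big)\Big\|\le c\|x-y\|_2^2.$$

**Lemma 14** (Unbiased features). *The maps $\Phi$, $a\varphi(a)$, and $\Phi\otimes\varphi$ are tame with numerical constants, where the last has the Hilbert–Schmidt norm. For each of them, the $2^J$ responses to one prompt give a conditionally unbiased estimate with second moment at most a numerical constant $C_0^2$.*

*Proof.* Let $h=(g,\xi)$ have unit norm in $\mathcal H$. Sobolev embedding bounds $\|g\|_{C^2}$ by a numerical constant. Since $|g'(x_i)|\le\|g''\|_\infty x_i$, the first two derivatives of $S_g$ along a segment with direction $d$ are at most $\|g''\|_\infty\|d\|_2$ and $\|g''\|_\infty\|d\|_2^2$. For $S_\lambda$, the corresponding bounds are $|\lambda|\|d\|_2$ and $|\lambda|^2\|d\|_2^2$. Because $\sum_\lambda4^{-|\lambda|}(1+|\lambda|)^4<\infty$, taking the supremum over $h$ shows that $\Phi$ is tame.

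Sobolev embedding also makes $\varphi(a)$ and $a\varphi(a)$ tame. Tensor products preserve tameness, by the identity
$$G_1\otimes H_1+G_2\otimes H_2=\tfrac12(G_1+G_2)\otimes(H_1+H_2)+\tfrac12(G_1-G_2)\otimes(H_1-H_2).$$

Let $\widehat x_K$ be the empirical vector of $K$ responses. Then $\mathbb E\|\widehat x_K-x\|_2^4\le CK^{-2}$. On classes of positive probability, this is the fourth-moment bound for a mean of independent bounded centered vectors. The never-repeated answers add squared norm at most $1/K$.

Put $Y_0=G(\widehat x_1)$. For $j\ge1$, let $\widehat x'$ and $\widehat x''$ be the empirical vectors of the two halves of $2^j$ responses, and put
$$Y_j=G(\widehat x_{2^j})-\tfrac12G(\widehat x')-\tfrac12G(\widehat x'').$$
Tameness gives $\mathbb E\|Y_j\|^2\le C4^{-j}$. The estimate $Y_J/\pi_J$ has mean
$$\sum_j\mathbb EY_j=\lim_j\mathbb EG(\widehat x_{2^j})=G(x).$$
Its second moment is $\sum_j\mathbb E\|Y_j\|^2/\pi_j\le C\sum_j2^{-j/2}$. For $G=\Phi$, it uses only the agreement pattern. □

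We define $\widehat\Gamma,\widehat z,\widehat\mu$ by averaging these estimates over prompts.

*Proof of Theorem 11.* Apply Markov's inequality to the three squared errors. With probability at least $1-\delta$,
$$B\|\widehat\Gamma-\Gamma\|+\|\widehat\mu-\mu\|\le\varepsilon,\qquad B\|\widehat z-z\|\le\varepsilon.$$
Assumptions 2 and 10 give $\Gamma w=\mathbb E_P[w(a)\Phi(p)]=\mu$ and $\langle z,w\rangle=\theta_Q$. On this event, $w\in\mathcal V$ and $\theta_Q\in\mathcal I$.

Let $h\in\mathcal H$ be the coefficients of the score from Theorem 5 with $f(a)=a$. Then $\|h\|\le C(R,m,\kappa,\gamma)$. Every $v\in\mathcal W$ vanishes on $[0,\gamma]$, so
$$\langle h,\Gamma v\rangle=\mathbb E_P[v(a)\,T\psi_h(a)]=\mathbb E_P[v(a)\,a]=\langle z,v\rangle.$$
Taking $v=w$ gives $\langle h,\mu\rangle=\theta_Q$. For $v\in\mathcal V$, we have $\|\Gamma v-\mu\|\le2\varepsilon$. Therefore
$$|\langle\widehat z,v\rangle-\theta_Q|\le\varepsilon+|\langle h,\Gamma v-\mu\rangle|\le(1+2\|h\|)\,\varepsilon.$$
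The length of $\mathcal I$ is at most $4(1+\|h\|)\varepsilon$. For a nondegenerate kernel, use instead the score from Eq. (2), which is unbiased on all of $[0,1]$. □
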